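# A SHORT PROOF OF THE FORMULA FOR THE FINITE SAMPLE BREAKDOWN POINT OF ℓ₁-REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Giloni and Padberg showed that ℓ₁-regression with a fixed $s$-stable design matrix of full column rank has breakdown point $(s+1)/n$, when only the $n$ responses may be contaminated and every optimal solution counts as an estimate. We derive this theorem from one elementary inequality, applied once to the contaminated observations and once to the clean ones. The proof covers arbitrary responses and needs neither linear programming, nor an error estimate, nor a separate treatment of ties. In the same setting, the inequality also shows that the optimal solution of least Euclidean norm has breakdown point $(q+1)/n$, where $q$ is the strength of the design, and that no rule for selecting an optimal solution does better.

**Key words.** ℓ₁-regression, breakdown point, fixed design, $s$-stability, $q$-strength, null space property

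**AMS subject classifications.** 62F35, 62J05, 90C25

## 1. Introduction.

This paper concerns the number of responses that must be corrupted to make an ℓ₁-regression estimate unbounded when the design matrix $\mathbf X$, of full column rank, is held fixed. The question has been studied by He et al. [7], Ellis and Morgenthaler [2], and Mizera and Müller [9]. The main theorem of Giloni and Padberg [5, Theorem 3] answers it in terms of the $s$-stability of $\mathbf X$.

We give a short proof of that theorem. It rests on the following observation. When a regression hyperplane moves toward a distant data point, the absolute residual of that point falls by exactly the displacement there, and no absolute residual ever rises by more than its displacement. If the estimates stay bounded, the contaminated points can be made distant. If they diverge, the clean points become distant. These two situations yield the two halves of the theorem.

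The whole proof is in section 2.2 and uses no result from the cited papers. Section 2.3 compares it with earlier arguments, of which the closest are due to Han, Mo, and Xie [6] and to Flores and Briceño-Arias [4]. Section 3 applies the same reasoning to $q$-strength.

### 1.1. ℓ₁-regression.

Let $\mathbf X$ be a real $n\times p$ matrix of rank $p\ge 1$ with rows $\mathbf x^1,\dots,\mathbf x^n$, and let $N=\{1,\dots,n\}$. For $T\subseteq N$ we write $\mathbf X_T$ for the submatrix of rows indexed by $T$ and $\mathbf e_T$ for the corresponding column vector of ones. Thus
$$\|\mathbf X_T\boldsymbol\xi\|_1=\sum_{i\in T}|\mathbf x^i\boldsymbol\xi|,$$
where an empty sum is zero. The Euclidean norm is denoted by $\|\cdot\|$.

For a response vector $\mathbf z\in\mathbb R^n$, the set of ℓ₁-regression estimates is
$$B(\mathbf z)=\operatorname*{argmin}_{\boldsymbol\beta\in\mathbb R^p}\|\mathbf z-\mathbf X\boldsymbol\beta\|_1 .$$
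The objective is convex and continuous, and it tends to infinity with $\|\boldsymbol\beta\|$ because $\mathbf X$ has rank $p$. Hence $B(\mathbf z)$ is nonempty, compact, and convex.

## 2. The breakdown point of ℓ₁-regression.

### 2.1. Breakdown point.

Fix an arbitrary vector $\mathbf y\in\mathbb R^n$ of clean responses and some $\boldsymbol\beta^0\in B(\mathbf y)$. For $0\le m\le n$ the maximum bias is
$$b(m)=\sup\{\|\boldsymbol\beta-\boldsymbol\beta^0\| : \boldsymbol\beta\in B(\mathbf z),\ \mathbf z \text{ differs from }\mathbf y\text{ in at most } m \text{ components}\}. \tag{1}$$
The conditional form of the finite sample breakdown point of Donoho and Huber [1] is
$$\alpha(\ell_1,\mathbf y|\mathbf X)=\min\{m/n : 1\le m\le n,\ b(m)=\infty\}.$$
As in [5, Example 2 and Proposition 4], all optimal solutions count in (1). The function $b$ is nondecreasing, $b(0)$ is finite, and $b(n)$ is infinite because $\boldsymbol\beta\in B(\mathbf X\boldsymbol\beta)$ for every $\boldsymbol\beta$.

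For $S\subseteq N$ let $Y_S$ be the set of vectors that agree with $\mathbf y$ outside $S$, and put
$$B_S=\bigcup_{\mathbf z\in Y_S}B(\mathbf z).$$
Since $N$ has finitely many subsets, $b(m)$ is finite if and only if $B_S$ is bounded for every $S$ with $|S|=m$.

### 2.2. *s*-stability of design matrices.

Let $\mathcal F_m$ be the set of partitions $(U,L,Z)$ of $N$ into three possibly empty parts with $|U\cup L|=m$. Following [5], $\mathbf X$ is called *$s$-stable* if $s$ is the largest number in $\{0,\dots,n\}$ for which the system
$$\begin{gathered}\mathbf X_Z\boldsymbol\xi+\boldsymbol\eta^+-\boldsymbol\eta^-=\mathbf 0,\qquad \boldsymbol\xi\ne\mathbf 0,\qquad \boldsymbol\eta^+,\boldsymbol\eta^-\ge\mathbf 0,\\ (-\mathbf e_U^\top\mathbf X_U+\mathbf e_L^\top\mathbf X_L)\boldsymbol\xi+\mathbf e_Z^\top(\boldsymbol\eta^++\boldsymbol\eta^-)\le 0\end{gathered}\tag{2}$$
has no solution for any $(U,L,Z)\in\mathcal F_s$.

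In the following lemma, "between" includes the endpoints, in either order.

**LEMMA 1.** *Let $\boldsymbol\beta\in B(\mathbf z)$, $\boldsymbol\xi\in\mathbb R^p$, and $T\subseteq N$. If $\mathbf x^i\boldsymbol\xi$ lies between $0$ and the residual $z_i-\mathbf x^i\boldsymbol\beta$ for every $i\in T$, then*
$$\|\mathbf X_T\boldsymbol\xi\|_1\le\|\mathbf X_{N-T}\boldsymbol\xi\|_1 .$$
*The inequality is strict if $\boldsymbol\beta+\boldsymbol\xi\notin B(\mathbf z)$.*

*Proof.* Passing from $\boldsymbol\beta$ to $\boldsymbol\beta+\boldsymbol\xi$ lowers the $i$th absolute residual by exactly $|\mathbf x^i\boldsymbol\xi|$ if $i\in T$, and raises it by at most $|\mathbf x^i\boldsymbol\xi|$ otherwise. Hence
$$0\le\|\mathbf z-\mathbf X(\boldsymbol\beta+\boldsymbol\xi)\|_1-\|\mathbf z-\mathbf X\boldsymbol\beta\|_1\le\|\mathbf X_{N-T}\boldsymbol\xi\|_1-\|\mathbf X_T\boldsymbol\xi\|_1,$$
and the first inequality is strict if $\boldsymbol\beta+\boldsymbol\xi$ is not optimal. □

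**PROPOSITION 1.** *Let $S\subseteq N$ and $Z=N-S$. The set $B_S$ is bounded if and only if*
$$\|\mathbf X_S\boldsymbol\xi\|_1<\|\mathbf X_Z\boldsymbol\xi\|_1\quad\text{for all }\boldsymbol\xi\ne\mathbf 0. \tag{3}$$

*Proof.* Suppose that $B_S$ is bounded, and let $\boldsymbol\xi\neq\mathbf 0$. Define $\mathbf z\in Y_S$ by $z_i=\vartheta\,\mathbf x^i\boldsymbol\xi$ for $i\in S$. Take $\vartheta$ so large that $\mathbf x^i\boldsymbol\xi$ lies between $0$ and $\vartheta\,\mathbf x^i\boldsymbol\xi-\mathbf x^i\boldsymbol\beta$ for all $i\in S$ and all $\boldsymbol\beta\in B_S$. This is possible because $B_S$ is bounded and rows with $\mathbf x^i\boldsymbol\xi=0$ impose no condition. Being nonempty and bounded, $B(\mathbf z)$ contains some $\boldsymbol\beta$ with $\boldsymbol\beta+\boldsymbol\xi\notin B(\mathbf z)$. Lemma 1 with $T=S$ gives (3).

Suppose that $B_S$ is unbounded. Choose $\mathbf z^k\in Y_S$ and $\boldsymbol\beta^k\in B(\mathbf z^k)$ with $\|\boldsymbol\beta^k\|\to\infty$, and pass to a subsequence along which $-\boldsymbol\beta^k/\|\boldsymbol\beta^k\|$ converges to a unit vector $\boldsymbol\xi$. If $i\in Z$ and $\mathbf x^i\boldsymbol\xi\ne0$, the residual $y_i-\mathbf x^i\boldsymbol\beta^k$ tends to infinity with the sign of $\mathbf x^i\boldsymbol\xi$. So for large $k$, Lemma 1 applies to $\boldsymbol\beta^k$ with $T=Z$. It gives $\|\mathbf X_Z\boldsymbol\xi\|_1\le\|\mathbf X_S\boldsymbol\xi\|_1$, and (3) fails. □

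**THEOREM 1** (Giloni and Padberg). *Let $\mathbf X$ have rank $p$ and let $\mathbf y\in\mathbb R^n$ be arbitrary. Then $\mathbf X$ is $s$-stable if and only if $\alpha(\ell_1,\mathbf y|\mathbf X)=\frac{s+1}{n}$.*

*Proof.* Fix $\boldsymbol\xi\ne\mathbf 0$, $S$, and $Z=N-S$. Over all splittings of $S$ into $U$ and $L$, the least value of $(-\mathbf e_U^\top\mathbf X_U+\mathbf e_L^\top\mathbf X_L)\boldsymbol\xi$ is $-\|\mathbf X_S\boldsymbol\xi\|_1$. Over all $\boldsymbol\eta^\pm$ satisfying the first line of (2), the least value of $\mathbf e_Z^\top(\boldsymbol\eta^++\boldsymbol\eta^-)$ is $\|\mathbf X_Z\boldsymbol\xi\|_1$.

Thus (2) is unsolvable throughout $\mathcal F_m$ exactly when (3) holds for all $S$ with $|S|=m$. By Proposition 1, this happens exactly when $b(m)$ is finite. As $b$ is nondecreasing and $b(n)=\infty$, the last index at which $b$ is finite is $s$ if and only if the first at which it is infinite is $s+1$. □

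In [5] the minimum defining $\alpha$ is taken over $m<n$. This makes no difference whenever that range is nonempty, i.e., for $n\ge2$. Indeed, for any $\boldsymbol\xi\ne\mathbf 0$, the indices of the $\lceil n/2\rceil$ largest values $|\mathbf x^i\boldsymbol\xi|$ form a set that violates (3), so $s+1\le\lceil n/2\rceil<n$.

### 2.3. Related work on $\alpha(\ell_1,\mathbf y|\mathbf X)$.

Condition (3) is not new. In compressed sensing it is known as the null space property; see [4] for the connection. Let $m_*$ be the largest $m$ such that (3) holds whenever $|S|=m$. He et al. [7] placed the breakdown point between $(m_*+1)/n$ and $(m_*+2)/n$. Mizera and Müller [9] identified the first value as the correct one, within a general theory of M-estimators and variation exponents. We take these two statements from [5, section 2.3], and confine the detailed comparison of proofs to [4, 5, 6]. The identity $s=m_*$, verified separately in [5], is contained in the proof of Theorem 1.

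*Parametric linear programming.* Giloni and Padberg [5] study the optimal value along rays $\mathbf y+\vartheta\mathbf g$. Their proof uses duality, extreme points of the dual polytope, complementary slackness, and basic optimal solutions. It also passes through the auxiliary notion of $q$-strength, with different constructions for $q=s$ and $q>s$. Section 2.2 needs none of these. It treats arbitrary sequences of contaminations, so no reduction to a ray is required.

*Error estimates.* Flores and Briceño-Arias [4, Lemma 3.3 and Theorem 3.4], refining a lemma of [7], obtain boundedness from a triangle inequality estimate; see also [3, 8]. In its simplest form the estimate reads
$$\|\mathbf X_Z\boldsymbol\beta\|_1-\|\mathbf X_S\boldsymbol\beta\|_1\le2\sum_{i\in Z}|y_i|\qquad(\boldsymbol\beta\in B_S).$$
This is about as short as the second paragraph of the proof of Proposition 1, and it gives a quantitative bound, which our argument does not. It supplies only one half of Theorem 1, however. The converse in [4, Theorem 3.6] concerns responses $\mathbf y=\mathbf X\boldsymbol\beta^0$ that are fitted exactly. It adds $\vartheta\,\mathbf x^i\boldsymbol\xi$ to the responses in $S$ and compares $\boldsymbol\beta^0$ with $\boldsymbol\beta^0+\vartheta\boldsymbol\xi$. For general $\mathbf y$ it can happen that neither vector is optimal.

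*Example 1.* Take the design of [5, Example 2], with $\mathbf x^i=(1,i)$ for $i=1,\dots,4$. Let $S=\{4\}$ and $\boldsymbol\xi=(-2,1)^\top$. Then $\mathbf X\boldsymbol\xi=(-1,0,1,2)^\top$, so the two sides of (3) are equal. For $\mathbf y=(0,1,0,0)^\top$ the vector $\boldsymbol\beta^0=\mathbf 0$ is optimal, because the residuals of every line satisfy $r_2-\frac23r_1-\frac13r_4=1$.

Now replace $y_4$ by $2\vartheta$, where $\vartheta\ge\frac32$. Both $\mathbf 0$ and $\vartheta\boldsymbol\xi$ have objective value $2\vartheta+1$, whereas the line through $(2,1)$ and $(4,2\vartheta)$ has value $2\vartheta-1$. □

*Steps of fixed length.* The argument closest to ours is that of Han, Mo, and Xie [6, Theorems 1 and 3], who treat general symmetric convex losses. They also use the contamination $\vartheta\,\mathbf x^i\boldsymbol\xi$, and in both directions they compare an estimate with its translate by a unit vector. These two ideas are therefore not ours. Their proof of boundedness uses a positive margin in (3) and the uniform convergence of difference quotients, obtained from Dini's theorem. Their proof of breakdown assumes $\|\mathbf X_S\boldsymbol\xi\|_1>\|\mathbf X_Z\boldsymbol\xi\|_1$ and leaves equality undecided. Equality is the case that separates $s$ from $q$, so Theorem 1 cannot do without it.

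The simplification in section 2.2 comes from two choices. Stepping along a limiting direction makes the decrease of each clean absolute residual exact, which removes the margin and all error terms and lets one lemma serve both halves. Starting from an optimal $\boldsymbol\beta$ whose translate is not optimal makes the inequality strict, which settles the case of equality for every $\mathbf y$ without constructing a divergent solution.

## 3. The *q*-strength of a design matrix and the choice of an optimal solution.

Following [5], $\mathbf X$ is called *$q$-strong* if $q$ is the largest number in $\{0,\dots,n\}$ for which
$$\mathbf v\mathbf X_Z=-\mathbf e_U^\top\mathbf X_U+\mathbf e_L^\top\mathbf X_L,\qquad-\mathbf e_Z^\top\le\mathbf v\le\mathbf e_Z^\top \tag{4}$$
has a solution for every $(U,L,Z)\in\mathcal F_q$. Giloni and Padberg [5, Proposition 2] show that bounded optimal solutions then exist along each ray that contaminates $q$ responses. Interchanging the weak and strict conclusions of Lemma 1 in our proof gives a single rule that is bounded over all such contaminations.

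A *selection rule* $\tau$ assigns to each $\mathbf z\in\mathbb R^n$ an element $\boldsymbol\beta^\tau(\mathbf z)$ of $B(\mathbf z)$. Its breakdown point $\alpha(\tau,\mathbf y|\mathbf X)$ is defined as before, with $\{\boldsymbol\beta^\tau(\mathbf z)\}$ in place of $B(\mathbf z)$ in (1).

**THEOREM 2.** *Let $\mathbf X$ have rank $p$ and be $s$-stable and $q$-strong, and let $\mathbf y\in\mathbb R^n$. Every selection rule $\tau$ satisfies*
$$\frac{s+1}{n}\le\alpha(\tau,\mathbf y|\mathbf X)\le\frac{q+1}{n}.$$
*The rule that selects the optimal solution of least Euclidean norm attains the upper bound.*

*Proof.* The lower bound follows from Theorem 1.

For $T\subseteq N$ let $K_T=\{\sum_{i\in T}v_i\mathbf x^i : |v_i|\le1\}$. This is a compact convex set with support function $\boldsymbol\xi\mapsto\|\mathbf X_T\boldsymbol\xi\|_1$. Fix $S$ and $Z=N-S$. As $(U,L)$ runs over the splittings of $S$, the right-hand sides of the equation in (4) have convex hull $K_S$. So (4) is solvable for all these splittings if and only if $K_S\subseteq K_Z$. By the separation theorem, this is equivalent to
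$$\|\mathbf X_S\boldsymbol\xi\|_1\le\|\mathbf X_Z\boldsymbol\xi\|_1\quad\text{for all }\boldsymbol\xi. \tag{5}$$
Since (5) fails for $S=N$, we have $q<n$. Thus (5) holds for all sets of size $q$ and fails for some set of size $q+1$.

Suppose that $\boldsymbol\beta^\tau$ is bounded on $Y_S$. Given $\boldsymbol\xi$, choose $\mathbf z$ as in the first part of the proof of Proposition 1, with the bounded set $\boldsymbol\beta^\tau(Y_S)$ in place of $B_S$. Lemma 1, applied to $\boldsymbol\beta^\tau(\mathbf z)$ with $T=S$, gives (5). Hence every rule is unbounded on $Y_S$ for some $S$ of size $q+1$, which proves the upper bound.

Suppose that the least norm rule is unbounded on $Y_S$. Carry out the second part of the proof of Proposition 1 with least norm solutions $\boldsymbol\beta^k$. Since $\boldsymbol\xi^\top\boldsymbol\beta^k\to-\infty$, for large $k$ we have
$$\|\boldsymbol\beta^k+\boldsymbol\xi\|^2=\|\boldsymbol\beta^k\|^2+2\boldsymbol\xi^\top\boldsymbol\beta^k+1<\|\boldsymbol\beta^k\|^2,$$
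and therefore $\boldsymbol\beta^k+\boldsymbol\xi\notin B(\mathbf z^k)$. Lemma 1 now gives $\|\mathbf X_Z\boldsymbol\xi\|_1<\|\mathbf X_S\boldsymbol\xi\|_1$, so (5) fails. Hence this rule is bounded on $Y_S$ for every $S$ of size $q$. □

*Example 1 (continued).* This design is $0$-stable and $1$-strong [5, Example 2]. For every $\mathbf y$, the breakdown point is thus $\frac14$ if all optimal solutions count, and $\frac12$ if the one of least Euclidean norm is selected. □

## 4. Conclusion.

For a fixed design of full column rank and arbitrary responses, both bounds in the formula $\alpha(\ell_1,\mathbf y|\mathbf X)=(s+1)/n$ follow from Lemma 1, with the contaminated and the clean observations exchanging roles. Beyond the triangle inequality, the proof uses only the existence of a minimizer and the compactness of the unit sphere. The same argument explains the two design parameters of Giloni and Padberg: $s$ is the largest number of contaminated responses under which all optimal solutions stay bounded, and $q$ is the largest number under which a suitably chosen one does.
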